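# Ladder: The Price of Scheduling SGD Updates Causally under Arbitrary Concept Drift with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model with a limited training budget must decide when to update without knowing how its data will drift. Recent policies decide from the inference loss alone. We compare such policies with the best schedule chosen with knowledge of the future. The setting is SGD with a fixed step size on smooth, nonnegative convex losses, with exact access to a bounded inference loss and no assumption on the drift, dimension or conditioning. For every monotone norm of the loss sequence and every polymatroid budget, we determine the optimal competitive ratio up to logarithmic factors and a step-size constant. It is a one-sided distortion between that norm and the dual norm of the budget. One loss-only policy, Ladder, attains it for all norms at once, given a logarithmically larger budget and a small additive error. The lower bound holds even for policies that know the current distribution. Two cases are sharper. For the average loss over $T$ rounds, with $N$ updates and a logarithmically smaller clairvoyant budget, the optimal ratio is $\Theta(T/N)$. For keeping the loss within a factor $C$ of a known clairvoyant ceiling, the optimal budget factor tends to exactly $C/(C-1)$ as the step size shrinks.

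## 1 Introduction

Models deployed on small devices lose accuracy as their data drift, and they can afford only occasional gradient steps. Piaseczny, Shisher, Wang and Brinton [1] posed this as a scheduling problem: choose the times of the SGD steps to minimize the average loss under a budget, using only observed inference losses. Their policy, RCCDA, updates when a loss-based signal exceeds a threshold set by a virtual queue.

The optimal schedule depends on the future, so [1] optimizes a greedy surrogate. Its convergence bound needs update probabilities bounded away from zero, and its budget bound is proved for a non-causal estimator. Neither compares the resulting loss with that of the best schedule.

**Fundamental Challenges.** Two schedules lead to different models, and without strong convexity SGD need not forget the difference. An update can also do harm, because it may fit a distribution that is about to disappear. Standard tracking bounds avoid these issues by comparing with moving minimizers, but they then require limits on the drift. This leaves the following question:

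***How close can a causal update policy come to the best clairvoyant schedule, and is the inference loss enough to get there?***

**Contributions.** We answer this question for smooth, nonnegative convex losses and a fixed step size (Assumptions 1–3). The drift is arbitrary, and no bound depends on the dimension or a condition number.

- **General Objectives and Budgets.** For any monotone norm of the losses and any polymatroid budget, the optimal competitive ratio equals an explicit number $\Delta$, up to logarithmic factors and a step-size constant. Ladder attains it from losses alone, with a logarithmically enlarged hard budget and a small additive error (Theorem 5.2). The result extends to time-varying update costs and to nearly convex losses.
- **Average Loss.** For the objective of [1], the optimal ratio is $\Theta(T/N)$, up to a small additive error, when the agent's $N$ updates exceed the clairvoyant's by a logarithmic factor. Two updates per round suffice (Theorem 5.4).
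- **Loss Ceilings.** Suppose $K$ clairvoyant updates can keep the loss below $\tau$. For small step sizes, a plain threshold keeps it below $C\tau$ with about $\frac{C}{C-1}K$ expected updates. No causal policy improves this constant (Theorem 5.5).
- **A Loss Guarantee for RCCDA.** With the current loss as its estimator, RCCDA's average loss between updates is controlled by the tail loss of every schedule with a lower rate and bounded bursts (Theorem 5.6).

All four upper bounds come from one structural fact, which to our knowledge is new. The map from update schedules to loss sequences is a monotone operator, exactly for convex gradient descent and approximately for SGD.

## 2 Related Work

**Budgeted Retraining.** The closest work is [1], which builds on the drift-plus-penalty method [2]. Other work designs cost-aware retraining rules [3, 4], or finds optimal allocations when concept durations are i.i.d. and learning curves are prescribed [5]. Demidovich and Richtárik [6] prove matching bounds for isotropic regression with bounded drift speed, for policies that ignore the labels. We compare with the best schedule on each instance, and our lower bounds cover all causal scheduling policies.

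**Non-Stationary Optimization.** Tracking bounds [7, 8] are stated in terms of the amount of drift. Mhaisen and Iosifidis [9] bound dynamic regret when each model change is charged, for a learner that processes every loss function. Das et al. [10] compare highest-loss sampling with uniform sampling on a fixed objective. None of these uses the best schedule of the same SGD steps as its benchmark.

**Techniques.** Giving an online algorithm extra resources is classical [11, 12]. Theorem 5.5 parallels the Sleator–Tarjan paging bound, and our use of a doubled budget resembles the bicriteria bound for selfish routing [13]. The one-step estimates in Lemma 5.1 are standard: nonexpansiveness of shared SGD steps [14], the distance potential [15], and self-bounding of smooth losses [16]. Our contribution is to combine them across two schedules. Passivity of gradient descent has been studied for different input and output signals [17]. Running a greedy rule on nested geometric weight classes is an idea from streaming algorithms [18].

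## 3 Methodology

### 3.1 System Model

An instance consists of a model $\theta_0\in\mathbb R^d$, a batch loss $f(\theta,\zeta)$, and batch distributions $\mathcal D_1,\dots,\mathcal D_T$ fixed in advance. The inference loss in round $t$ is $F_t(\theta)=\mathbb E_{\zeta\sim\mathcal D_t}f(\theta,\zeta)$, which we assume finite. An update in round $t$ draws a fresh batch $\zeta\sim\mathcal D_t$ and sets
$$\theta\leftarrow\theta-\eta\nabla f(\theta,\zeta).$$

A policy repeatedly decides whether to update or to close the round. It never sees a batch before deciding to use it. Let $n_t$ be its number of updates in round $t$, and let $a_{t,i}$ be its inference loss after $i$ of them. As in [1], it is charged the loss after updating, $a_t=a_{t,n_t}$. We call $n=(n_t)$ its *schedule*. For a competing policy we write $k_t$ and $b_t$ in place of $n_t$ and $a_t$.

Policies may randomize, and they differ in what they know.

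- A *loss-only* policy sees only its own losses $a_{t,i}$.
- A *causal* policy also knows $f$, its own past, and $\mathcal D_1,\dots,\mathcal D_t$ in round $t$.
- A *clairvoyant* policy also knows all future distributions.

The $\mathcal D_t$ may be point masses. In that case the clairvoyant knows the whole data stream in advance.

### 3.2 Problem Formulation

**Budgets.** A *budget* is a finite, downward-closed set $\mathcal B\subset\mathbb Z_{\ge0}^T$ that contains every unit vector $e_t$. We write $\alpha\mathcal B$ for the set of sums of $\alpha$ members of $\mathcal B$. The *dual norm* of the budget is
$$\|v\|_{\mathcal B}=\max_{k\in\mathcal B}\sum_t k_t|v_t|,$$
and $K=\|\mathbf 1\|_{\mathcal B}$ is the largest number of updates it allows.

A budget $\mathcal M$ is a *polymatroid* if, whenever $u,k\in\mathcal M$ and $\|k\|_1>\|u\|_1$, some $t$ has $k_t>u_t$ and $u+e_t\in\mathcal M$. Total quotas, per-round caps and quotas on nested periods all define polymatroids. An example is the unit-cost budget of [1],
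$$\mathcal B_K=\{k\in\{0,1\}^T:\|k\|_1\le K\}.$$

We call $\mathcal B$ *$r$-regular* if $\mathcal B\subseteq\mathcal M\subseteq r\mathcal B$ for some polymatroid $\mathcal M$. This covers the time-varying costs of [1], where $k$ is binary, $\sum_t\lambda(t)k_t\le\Lambda$ and $0<\lambda(t)\le\Lambda$. To see this, group the rounds by $\lambda(t)\in(2^{-g-1}\Lambda,2^{-g}\Lambda]$, and let $\mathcal M$ allow $2^{g+1}$ binary updates in group $g$. Any $2^g$ of them are affordable, so $r$ can be twice the number of nonempty groups.

**Objectives.** An *objective* is a norm $\Phi$ on $\mathbb R^T$ that is nondecreasing in the absolute value of each coordinate and has $\Phi(\mathbf 1)=1$. Examples are the mean, a discounted mean, the mean of the $m$ worst rounds, and the maximum. The benchmark is
$$\mathrm{OPT}=\inf\{\mathbb E\,\Phi(b):\text{ clairvoyant policies whose schedule always lies in }\mathcal B\}.$$
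With unit costs, the problem of [1] is the case of the mean and $\mathcal B_K$.

**Optimality.** Over nonzero vectors $v,w\ge0$, define
$$U(s)=\max_{\operatorname{supp}v\subseteq[1,s]}\frac{\|v\|_{\mathcal B}}{\Phi(v)},\qquad W(s)=\max_{\operatorname{supp}w\subseteq[s,T]}\frac{\Phi(w)}{\|w\|_{\mathcal B}}.$$
The *distortion* of the pair $(\Phi,\mathcal B)$ is
$$\Delta=\max\Big\{1,\ \max_{s<T}U(s)\,W(s+1)\Big\}.$$
It involves no property of the learning problem. We also set $\Gamma=K/\min_t\Phi(e_t)$. Since $\|v\|_{\mathcal B}\le K\|v\|_\infty$ and $\|e_1\|_{\mathcal B}\ge1$, we have $1\le U(s)\le\Gamma$. Every objective that is invariant under permuting the rounds has $\Gamma\le KT$.

## 4 Policy Design

**Idea and Overview.** The benefit of an update depends on the whole future, but the policy does not need to estimate it. It can treat the current loss as a reward for updating and try to collect as much of that reward as the budget permits.

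### 4.1 Policy Derivation

Consider exact gradients, convex $L$-smooth $F_t\ge0$ and $\eta\le1/L$. Run two schedules side by side and follow the squared distance between their models $x$ and $y$.

In round $t$, the first $\min(n_t,k_t)$ steps are shared and do not increase the distance. Suppose $n_t>k_t$. Each remaining step $x\to x'$ lowers the squared distance by at least $2\eta(F_t(x')-F_t(y))\ge2\eta(a_t-b_t)$. The case $k_t>n_t$ is symmetric. The squared distance starts at zero and stays nonnegative, so
$$\sum_t(n_t-k_t)(a_t-b_t)\le0. \tag{1}$$
The drift does not appear in (1), because a change of distribution moves neither model.

Inequality (1) gives $\langle n,a\rangle-\langle k,a\rangle\le\langle n,b\rangle$. Suppose the agent collects $\langle n,a\rangle\ge2\|a\|_{\mathcal B}$ with some $n\in\alpha\mathcal B$. Then $\|a\|_{\mathcal B}\le\alpha\|b\|_{\mathcal B}$ for every $k\in\mathcal B$.

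### 4.2 Our Algorithm

The agent does not know in advance which losses will count as large. Ladder therefore gives each loss scale two copies of the budget.

> **Algorithm 1: Ladder**
>
> **Input:** a polymatroid $\mathcal M\supseteq\mathcal B$, a loss bound $B$, and an accuracy $\epsilon\in(0,1/2]$.
>
> 1. Set $J=\lceil\log_2(1/\epsilon)\rceil$. For each $j=1,\dots,J$, create two *accounts* with *price* $h_j=2^{-j}B$. Each account holds a schedule $u$, initially $0$.
> 2. In round $t$, call an account *open* if $u+e_t\in\mathcal M$. While the current loss exceeds the price of the cheapest open account, make one update and add $e_t$ to that account.
> 3. Close the round when this test fails or no account is open.

Ladder is deterministic and loss-only, and it does not know $\Phi$. For $\mathcal B_K$ it stores $O(J)$ counters. The symbols $\epsilon$, $J$ and $h_j$ keep these meanings below.

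## 5 Theoretical Analysis

We first treat general objectives and budgets, then two sharper cases, and finally RCCDA. Complete proofs are in the appendix.

### 5.1 Competitive Analysis

**Assumption 1 (Smoothness).** *Each $f(\cdot,\zeta)$ is nonnegative and $L$-smooth, and $\beta:=\eta L\le1/8$.*

**Assumption 2 (Near-Convexity).** *Each $f(\cdot,\zeta)+\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$. The convex case is $\mu=0$.*

**Assumption 3 (Bounded Loss).** *The agent's losses satisfy $a_{t,i}\le B$.*

The stochastic form of (1) is the following.

**Lemma 5.1 (Exchange inequality).** *Under Assumptions 1–2, run any two policies from $\theta_0$, using the same batch for the $i$-th update of round $t$ in both runs. Suppose they make at most $M$ updates together, and let $\omega=(1-\beta)(1+\eta\mu)^{-2M}$. Then for every $s\le T$,*
$$\omega\,\mathbb E\sum_{t\le s}\ \sum_{i=k_t}^{n_t-1}a_{t,i}\ \le\ \mathbb E\sum_{t\le s}\big[(n_t-k_t)_+\,b_t+(k_t-n_t)_+\,a_t\big].$$

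**Theorem 5.2.**

*(a) Let $\mathcal B$ be $r$-regular and let $\alpha=2rJ$. Suppose Assumptions 1–3 hold with $\eta\mu(\alpha+1)K\le1/16$, which is automatic for convex losses. Then the schedule of Ladder always lies in $\alpha\mathcal B$, and for every objective $\Phi$,*
$$\mathbb E\,\Phi(a)\le16\,\alpha\,(1+\log_2\Gamma)\,\Delta\cdot(\mathrm{OPT}+\epsilon B).$$

*(b) Fix any budget, any objective, an integer $\alpha\ge1$ and $\epsilon\le1/\Gamma$. For every causal policy whose schedule always lies in $\alpha\mathcal B$, some one-dimensional convex quadratic instance satisfying Assumptions 1–3 has*
$$\mathbb E\,\Phi(a)\ge\frac{\beta^2}{256\,\alpha}\,\Delta\cdot(\mathrm{OPT}+\epsilon B).$$

Part (a) applies the argument of Section 4.1 to every prefix of the horizon and then changes norms. Part (b) explains the two factors in $\Delta$. Early rounds separate two equally plausible clairvoyant models, and $U$ measures how cheaply they can do so. Later rounds punish the agent for being near the wrong one, and $W$ measures how much loss it suffers before it can recover.

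**Discussion.** Take $\epsilon=1/(2\Gamma)$ and fix $r$ and $\beta$. The two bounds then determine the optimal ratio up to a factor polylogarithmic in $\Gamma$. In particular, perfect knowledge of the current distribution improves the worst-case ratio over loss monitoring by at most that factor.

The table lists some values for $K,m<T$. In each case the maxima defining $U$ and $W$ are attained by unit vectors or by indicators of intervals.

| Budget | Objective | $\Delta$ |
|---|---|---|
| $\mathcal B_K$ | mean | $(T-1)/K$ |
| $\mathcal B_K$ | mean of the $m$ worst rounds | $\max(m/K,\ K/m)$ |
| $K$ updates, no per-round cap | normalized $\ell_p$ norm, $1\le p\le\infty$ | $(T-1)^{1/p}$ |
| one update per period | mean over periods of the worst loss in the period | $1$ |

Thus a budget that covers 1% of the rounds is matched to the worst 1% of the losses. On that objective, an agent with a logarithmically larger budget is within a logarithmic factor of the clairvoyant, up to the additive error (see (4)).

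Part (a) also covers some neural networks. Take the logistic loss and the network $m^{-1/2}\sum_{j\le m}\pm\varphi(\langle w_j,x\rangle)$, with fixed signs, $\|x\|\le1$ and $|\varphi'|,|\varphi''|\le1$. The network's Hessian is block diagonal with norm at most $m^{-1/2}$, so Assumption 2 holds with $\mu=m^{-1/2}$ (compare [19]). A width of $(16\eta(\alpha+1)K)^2$ therefore suffices. Some restriction on $\eta\mu K$ is necessary.

**Proposition 5.3.** *Let $K\ge1/\beta$ and $\tau>0$. There are two one-dimensional instances satisfying Assumptions 1–2, each with a schedule in $\mathcal B_K$ whose losses are at most $\tau$, with the following property. Every causal policy, with any number of updates, has $\mathbb E\max_t a_t\ge\eta\mu K\tau/80$ on one of them.*

### 5.2 Sharp Bounds for the Average Loss and for Ceilings

For the objective of [1], the logarithmic gap in the ratio can be removed.

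**Theorem 5.4.** *Let $\Phi$ be the mean, let $\mathcal B=\mathcal B_K$, and let $32KJ\le N\le T$.*

*(a) Under Assumptions 1–3 with $\mu=0$, a randomized loss-only policy that always makes at most $N$ updates, and at most two per round, satisfies*
$$\mathbb E\,\Phi(a)\le67\,\frac TN\,\mathrm{OPT}+3\epsilon B.$$

*(b) Suppose also that $K\ge1/\beta$ and $\epsilon\le K/T$. For every causal policy with at most $N$ updates, some one-dimensional convex quadratic instance satisfying Assumptions 1–3, with a single change of distribution, has*
$$\mathbb E\,\Phi(a)\ge\frac{T}{512\,N}\,(\mathrm{OPT}+\epsilon B).$$

The policy in (a) combines random updates with loss-triggered ones. The triggered updates cancel what the clairvoyant gains through timing, and the random ones control the mean.

Next, suppose a target loss is prescribed and the aim is to meet it with few updates.

**Theorem 5.5.** *Let $\tau>0$ and $C>1$.*

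*(a) Suppose Assumptions 1–2 hold with $\mu=0$ and $(1-\beta)C>1$. Let some clairvoyant policy keep every $b_t\le\tau$ almost surely with $K$ expected updates. Then the policy that updates while its loss exceeds $C\tau$ closes every round almost surely, keeps every $a_t\le C\tau$, and satisfies*
$$\mathbb E\sum_t n_t\le\frac{C}{(1-\beta)C-1}\,K.$$

*(b) Fix $\eta$, $L$ and $0<c<C/(C-1)$. For all large $K$ there is a finite family of convex instances satisfying Assumption 1, each with a schedule in $\mathcal B_K$ whose losses are at most $\tau$, with the following property. Every causal policy that almost surely keeps every $a_t\le C\tau$ on all of them makes more than $cK$ expected updates on one of them.*

**Discussion.** Theorem 5.4 shows that the ratio for the average loss depends only on the agent's update rate. Theorem 5.5 shows that, as $\beta\to0$, a threshold on the raw loss has the best possible worst-case constant among all causal policies. For example, twice the ceiling costs twice the updates in this limit.

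### 5.3 Stability Analysis of RCCDA

Consider RCCDA with unit costs, target rate $\rho\in(0,1/2]$, weight $V>0$, and the current loss as its estimator. It starts from $Q_1=0$ and sets
$$n_t=\mathbf 1\{Va_{t,0}\ge Q_t+\tfrac12-\rho\},\qquad Q_{t+1}=(Q_t+n_t-\rho)_+.$$

**Theorem 5.6.** *Suppose Assumptions 1–3 hold with $\mu=0$, and let $\bar N=\lceil\rho T+VB\rceil+2\le T$. This policy makes fewer than $\bar N$ updates. Consider any clairvoyant policy with at most one update per round and at most $\rho'|I|+Z$ updates in every interval $I$, where $Z\ge0$ and $0\le\rho'<(1-\beta)\rho$. Let $\tau$ be the expected mean of its $\bar N$ largest losses. Then*
$$\frac1T\,\mathbb E\sum_t(1-n_t)\,a_t\le\frac{\bar N/T}{(1-\beta)\rho-\rho'}\Big(\tau+\frac{Z+1}V\Big).$$

**Discussion.** With $V=\sqrt T$ and the other parameters fixed, the update rate is at most $\rho+O(T^{-1/2})$. The bound becomes $\frac{\rho}{(1-\beta)\rho-\rho'}\,\tau+O(T^{-1/2})$. This guarantee does not require the estimator to approximate the non-causal gain in [1].

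## 6 Conclusion and Limitations

For smooth convex losses, the cost of scheduling SGD without knowing the future is set by the mismatch between the objective and the dual norm of the budget. Loss monitoring attains this cost up to logarithmic factors, and more sharply for the average loss and for ceilings.

The results have several limits. Both sides use the same fixed-step update, so the lower bounds do not constrain other optimizers. The policies observe exact inference losses, as in [1]. They also use more updates than the clairvoyant, and Theorems 5.2 and 5.4 allow more than one per round. We do not determine the ratio for identical budgets, and we do not claim that the logarithms in Theorem 5.2 are optimal. Proposition 5.3 rules out a comparable guarantee for general smooth nonconvex losses.

# Appendix

## A Proof of Lemma 5.1

Give the two policies independent private randomness. Sharing batches does not change the law of either run.

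Round $t$ consists of $\max(n_t,k_t)$ *moves*. In move $i$, each policy that makes an $i$-th update does so with the common batch. The round of a move, and which policies take part in it, are determined before its batch is drawn. Let $x$ be the agent's model and $y$ the competitor's. Let $D$ and $D'$ be the values of $\|x-y\|^2$ before and after a move, and put $\nu=(1+\eta\mu)^2$.

**Both update.** The update map is $\nabla\psi$, where $\psi=\frac12\|\cdot\|^2-\eta f(\cdot,\zeta)$. Assumptions 1–2 give, for all $x$ and $y$,
$$0\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac{1+\eta\mu}2\|x-y\|^2.$$
This condition implies that $\nabla\psi$ is $(1+\eta\mu)$-Lipschitz [20, Theorem 2.1.5]. Hence $D'\le\nu D$.

**Only the agent updates.** The competitor has closed the round, so $F_t(y)=b_t$. Let $g=\nabla f(x,\zeta)$. Smoothness and nonnegativity give $0\le f(x-g/L,\zeta)\le f(x,\zeta)-\|g\|^2/(2L)$, that is,
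$$\|g\|^2\le2Lf(x,\zeta). \tag{2}$$
Assumption 2 gives $\langle g,x-y\rangle\ge f(x,\zeta)-f(y,\zeta)-\mu D/2$. Expanding $\|x-\eta g-y\|^2$ and averaging over $\zeta$,
$$\mathbb E[D'\mid\text{past}]\le\nu D-2\eta(1-\beta)F_t(x)+2\eta\,b_t.$$

**Only the competitor updates.** By symmetry and nonnegativity, $\mathbb E[D'\mid\text{past}]\le\nu D+2\eta\,a_t$.

Number the moves of rounds $1,\dots,s$ by $m=1,2,\dots$, and pad the sequence with idle moves. Let $D_m$ be the squared distance after move $m$. Define $(G_m,H_m)$ to be $(F_t(x),b_t)$ for an agent-only move, $(0,a_t)$ for a competitor-only move, and $(0,0)$ otherwise. For $m\le M$ we have $\nu^{-M}\le\nu^{-m}\le1$, so
$$\mathbb E[\nu^{-m}D_m]+2\eta\omega\,\mathbb E G_m\le\mathbb E[\nu^{-(m-1)}D_{m-1}]+2\eta\,\mathbb E H_m.$$
All terms are nonnegative and $D_0=0$. Chaining these inequalities gives
$$\omega\,\mathbb E\sum_{m\le M}G_m\le\mathbb E\sum_{m\le M}H_m. \tag{3}$$
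Inequality (3) holds for the first $M$ moves of any two policies. When there are at most $M$ moves in total, it is the lemma. ∎

## B Upper Bound Proofs

### B.1 Proof of Theorem 5.2(a)

Each of the $2J$ accounts stays in $\mathcal M\subseteq r\mathcal B$, so $n\in\alpha\mathcal B$. Fix a clairvoyant policy with $k\in\mathcal B$. Lemma 5.1 applies with $M=(\alpha+1)K$, and $\omega\ge\frac78e^{-1/8}\ge\frac34$.

Let $P_t$ be the sum of the prices of the updates in round $t$. Let $\bar a_t$ be the maximum of $a_t$ and those prices. The subscript $\le s$ means that coordinates after $s$ are set to zero.

**Step 1: an upper bound on the prices.** Each price is at most $\bar a_t$, and it is below the loss just before its update. Therefore
$$P_t\le\min(n_t,k_t)\,\bar a_t+\sum_{i=k_t}^{n_t-1}a_{t,i}.$$
Since $\min(n_t,k_t)+(k_t-n_t)_+=k_t$, the lemma gives
$$\tfrac34\,\mathbb E\sum_{t\le s}P_t\le\mathbb E\sum_{t\le s}(n_tb_t+k_t\bar a_t)\le\alpha\,\mathbb E\|b_{\le s}\|_{\mathcal B}+\mathbb E\|\bar a_{\le s}\|_{\mathcal B}.$$

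**Step 2: a lower bound on the prices.** Let $S_j=\{t\le s:\bar a_t>h_j\}$. If $t\in S_j$, then either a price above $h_j$ was used in round $t$, or the round ended with loss above $h_j$. In both cases neither account of price $h_j$ was open at the end of round $t$.

Let $u$ be one of these accounts at the end of round $s$. Accounts only grow and $\mathcal M$ is downward closed, so $u+e_t\notin\mathcal M$ for all $t\in S_j$. By the polymatroid property, no member of $\mathcal M$ supported on $S_j$ has more updates than $u$. Hence $\|u\|_1\ge\|\mathbf 1_{S_j}\|_{\mathcal B}$, and
$$\sum_{t\le s}P_t\ge2\sum_jh_j\|\mathbf 1_{S_j}\|_{\mathcal B}.$$
We have $\bar a_t\le B$ and $h_J+\sum_{i=j}^Jh_i=2h_j$. It follows that $\bar a_t\le h_J+\sum_jh_j\mathbf 1\{t\in S_j\}$ for $t\le s$. Since $h_J\le\epsilon B$, the triangle inequality yields
$$\sum_{t\le s}P_t\ge2\|\bar a_{\le s}\|_{\mathcal B}-2\epsilon B\|\mathbf 1_{\le s}\|_{\mathcal B}.$$
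Combining the two steps and using $a\le\bar a$,
$$\mathbb E\|a_{\le s}\|_{\mathcal B}\le2\alpha\,\mathbb E\|b_{\le s}\|_{\mathcal B}+3\epsilon B\|\mathbf 1_{\le s}\|_{\mathcal B}\le2\alpha\,U(s)\big(\mathbb E\,\Phi(b)+\epsilon B\big). \tag{4}$$

**Step 3: changing norms.** We first show that $U(s)W(s)\le4\Delta$. Put $U(0)=W(T+1)=0$ and $c=\|e_s\|_{\mathcal B}/\Phi(e_s)$. Splitting off coordinate $s$ gives $U(s)\le U(s-1)+c$ and $W(s)\le W(s+1)+1/c$. Also $c\le U(s)$ and $1/c\le W(s)$. So each of the four terms in the expanded product is at most $\Delta$.

The function $U$ is nondecreasing with values in $[1,\Gamma]$. Split the horizon into at most $1+\log_2\Gamma$ intervals on which $\lfloor\log_2U\rfloor$ is constant. On such an interval $[s,s']$ we have $U(s')\le2U(s)$, so (4) gives
$$\mathbb E\,\Phi(a\mathbf 1_{[s,s']})\le W(s)\,\mathbb E\|a_{\le s'}\|_{\mathcal B}\le16\alpha\Delta\big(\mathbb E\,\Phi(b)+\epsilon B\big).$$
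Sum over the intervals and take the infimum over clairvoyant policies. ∎

### B.2 Proof of Theorem 5.4(a)

Write $z_t=a_{t,0}$. The policy has two kinds of trigger.

- *Level $j\le J$* fires if $z_t\in(h_j,2h_j]$ and it has fired fewer than $8K$ times.
- An independent *coin* of bias $q=N/(8T)$ fires on heads, provided it has fired fewer than $\lfloor N/4\rfloor$ times.

The policy makes two updates if any trigger fires, and none otherwise. It makes at most $16KJ+N/2\le N$ updates.

Let $S$ be the set of rounds with updates. For $t\in S$, convexity of $F_t$ and (2) give
$$\mathbb E[a_{t,1}\mid\text{past}]\ge z_t-\eta\|\nabla F_t(\theta)\|^2\ge(1-2\beta)z_t,$$
where $\theta$ is the model at the start of the round. Since $k_t\le1$, the term $a_{t,1}$ appears on the left side of Lemma 5.1. As $(1-\beta)(1-2\beta)\ge1/2$,
$$\tfrac12\,\mathbb E\sum_{t\in S}z_t\le2T\,\mathbb E\,\Phi(b)+\mathbb E\sum_{t\notin S}k_tz_t.$$

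Let $X$ and $Y$ be the sums of $z_t$ over level firings and coin firings, respectively. Then $\sum_{t\in S}z_t\ge(X+Y)/2$. Let $h$ be the largest $h_j$ whose level fires $8K$ times, with $h=0$ if there is none. Then $X\ge8Kh$, and every $t\notin S$ has $z_t\le2h+\epsilon B$. Thus $\sum_{t\notin S}k_tz_t\le X/4+\epsilon BK$. The terms in $X$ cancel, leaving
$$\mathbb E Y\le8T\,\mathbb E\,\Phi(b)+4\epsilon BK.$$

Apply Markov's inequality to $2^{\#\text{heads}}$. The coin reaches its limit with probability at most $e^{N/8}2^{1-N/4}\le2^{1-N/16}\le2^{-J}\le\epsilon$. The toss in round $t$ is independent of $z_t$ and of earlier tosses. Hence $\mathbb EY\ge q(\mathbb E\sum_tz_t-\epsilon BT)$, and
$$\frac1T\,\mathbb E\sum_tz_t\le\frac{64T}N\,\mathbb E\,\Phi(b)+2\epsilon B.$$
Finally, smoothness and (2) show that one update multiplies the expected loss by at most $1+\beta^2$. So $\mathbb Ea_t\le(65/64)^2\,\mathbb Ez_t$, which gives the claim. ∎

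### B.3 Proof of Theorem 5.5(a)

Use (3), where now $\omega=1-\beta$ for every $M$. Among the first $M$ moves, let $N_1$, $N_2$ and $N_3$ count the agent-only, competitor-only and shared moves. An agent-only move has $G_m>C\tau$ and $H_m\le\tau$. A competitor-only move has $H_m\le C\tau$. Therefore
$$\big((1-\beta)C-1\big)\,\mathbb EN_1\le C\,\mathbb EN_2.$$
The factor $C/((1-\beta)C-1)$ exceeds $1$, and $\mathbb E(N_2+N_3)\le K$. So $\mathbb E(N_1+N_3)$ is at most this factor times $K$. Let $M\to\infty$ and apply monotone convergence. The expected number of updates is finite, so every round closes almost surely. ∎

### B.4 Proof of Theorem 5.6

An update requires $Q_t\le VB$, so $Q_t\le VB+1$ at all times. Hence $\sum_tn_t\le\rho T+Q_{T+1}\le\bar N-1$.

Let $p_t=(Q_t+\frac12-\rho)/V\ge0$. We have $a_{t,0}\ge p_t$ when $n_t=1$, and $a_t<p_t$ when $n_t=0$. Apply Lemma 5.1, and add $(1-\beta)p_t\le p_t$ for each round in which both policies update. This gives
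$$(1-\beta)\,\mathbb E\sum_tn_tp_t\le\bar N\tau+\mathbb E\sum_tk_tp_t. \tag{5}$$

Because $n_t^2=n_t$, the queue satisfies $Q_{t+1}^2-Q_t^2\le2V(n_t-\rho)p_t+\rho(1-\rho)$. Summing,
$$\sum_tn_tp_t\ge\rho\sum_tp_t-\frac{\rho T}{2V}.$$

For the clairvoyant, define $Z_1=0$ and $Z_{t+1}=(Z_t+k_t-\rho')_+$. The interval constraint gives $Z_t\le Z$. Summation by parts yields
$$\sum_t(k_t-\rho')p_t\le\sum_t(Z_{t+1}-Z_t)p_t\le Z\Big(p_T+\sum_{t\ge2}(p_{t-1}-p_t)_+\Big).$$
The bracket equals $p_1+\sum_{t\ge2}(p_t-p_{t-1})_+$. This is at most $\bar N/V$, because $p_1\le1/(2V)$ and $p_t$ rises only after an update, by at most $1/V$.

Substituting both estimates into (5),
$$\big((1-\beta)\rho-\rho'\big)\,\mathbb E\sum_tp_t\le\bar N\Big(\tau+\frac{Z+1}V\Big).$$
The theorem follows from $(1-n_t)a_t\le p_t$. ∎

## C Lower Bound Proofs

In this section every $\mathcal D_t$ is a point mass and the initial model is $0$.

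### C.1 Proof of Theorem 5.2(b)

If $\Delta=1$, take $F_t\equiv B$. Otherwise choose $s<T$ and vectors $v,w\ge0$, supported on $[1,s]$ and $[s+1,T]$, with
$$\|v\|_{\mathcal B}=\|w\|_{\mathcal B}=1,\qquad\Phi(w)/\Phi(v)=\Delta.$$
All their entries are at most $1$. Let $\gamma\in(0,1]$ satisfy $\gamma\max(\|v\|_\infty,\|w\|_\infty)\le\beta$. The choice $\gamma=\beta$ is always allowed. Put $R=\sqrt{2\eta B/\gamma}$.

**First phase.** For $t\le s$, let $F_t(\theta)=Bv_t(\theta-R)^2/R^2$. An update multiplies $R-\theta$ by $1-\gamma v_t$. The empty schedule ends this phase at $y^0=0$. Choose $k\in\mathcal B$, supported on $[1,s]$, with $\langle k,v\rangle=1$. This schedule ends the phase at a point
$$y^1\ge(1-e^{-\gamma})R\ge\gamma R/2.$$

**Second phase.** Draw $y$ uniformly from $\{y^0,y^1\}$. For $t>s$, let
$$F_t(\theta)=\frac{Bw_t}{2\alpha}\cdot\frac{(\theta-y)^2}{R^2}.$$
All the losses are $L$-smooth. Every reachable model lies in $[0,R]$, where the losses are at most $B$. The schedule that ends at $y$ has zero loss in the second phase, so $\mathrm{OPT}\le B\Phi(v)$ on both instances.

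The causal policy's model $x$ after round $s$ is independent of $y$. Hence $\mathbb E(x-y)^2\ge(y^1)^2/4\ge\gamma^2R^2/16$. Since $\langle n,w\rangle\le\alpha$, its distance to $y$ stays at least
$$|x-y|\prod_{t>s}\Big(1-\frac{\gamma w_t}{2\alpha}\Big)^{n_t}\ge|x-y|\Big(1-\frac{\gamma\langle n,w\rangle}{2\alpha}\Big)\ge\frac{|x-y|}2.$$
By monotonicity of $\Phi$, one of the two instances has
$$\mathbb E\,\Phi(a)\ge\frac{\gamma^2B\,\Phi(w)}{128\,\alpha}. \tag{6}$$
Also $\Phi(v)\ge1/\Gamma\ge\epsilon$, so $\mathrm{OPT}+\epsilon B\le2B\Phi(v)$. Taking $\gamma=\beta$ completes the proof. ∎

### C.2 Proof of Theorem 5.4(b)

The proof of (6) used the agent's budget only through $\alpha\ge1$ and $\langle n,w\rangle\le\alpha$. Repeat that construction with
$$s=K,\qquad v=\tfrac1K\mathbf 1_{[1,K]},\qquad w=\tfrac1K\mathbf 1_{[K+1,T]},\qquad\gamma=1,\qquad\alpha=N/K,$$
and with $KB$ in place of $B$. The value $\gamma=1$ is allowed because $K\ge1/\beta$. The losses are still at most $B$, because the entries of $v$ and $w$ are at most $1/K$.

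Now $\mathrm{OPT}+\epsilon B\le2BK/T$. Since $K\le T/2$, (6) gives $\mathbb E\,\Phi(a)\ge BK/(256N)$. Dividing proves the claim. ∎

### C.3 Proof of Proposition 5.3

Let $R=\sqrt{2\eta\tau K}$, and present the loss $\tau(\theta-R)^2/R^2$ for $K$ rounds. Its curvature is $1/(\eta K)\le L$. Never updating ends at $y^0=0$, and updating once per round ends at some $y^1\ge R/2$.

Draw $y$ uniformly from $\{y^0,y^1\}$ and present one final loss,
$$F(\theta)=\frac{\mu R^2}{16\pi^2}\Big(1-\cos\big(\pi\min\{4|\theta-y|/R,\,1\}\big)\Big).$$
It is nonnegative and $\mu$-smooth, and it vanishes at $y$. With probability at least $1/2$, a causal policy enters this round at distance at least $R/4$ from $y$. There the gradient is zero and the loss is $\eta\mu K\tau/(4\pi^2)$. The claim follows from $8\pi^2<80$. ∎

### C.4 Proof of Theorem 5.5(b)

Each clairvoyant update will do two things. It advances a common coordinate, which the agent must match step for step. It also advances a hidden coordinate, which the agent must later make up at a cost of about $1/(C-1)$ steps.

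Rescaling $F$ to $\tau F(\cdot/\sqrt\tau)$ preserves smoothness and the dynamics, so we may assume $\tau=1$. Fix $\delta\in(0,1)$ and define
$$\chi(z)=\begin{cases}0,&z\le-\delta,\\ (z+\delta)^2/(4\delta),&|z|\le\delta,\\ z,&z\ge\delta.\end{cases}$$
This function is convex and nonnegative, with $0\le\chi'\le1$. Put $g=\sqrt{\delta L}$. The composition of $\chi$ with an affine function is $L$-smooth whenever the slope has squared norm at most $2g^2$.

**Construction.** Define
$$\sigma_1=1/g,\qquad\sigma_{\ell+1}=\sigma_\ell+\eta(1-\delta)/\sigma_\ell,\qquad D=\sigma_{K+1}-\sigma_1,$$
$$\kappa=\eta(C-1),\qquad\varrho_j=\sqrt{2\kappa j},\qquad H=\lfloor D^2/(2\kappa)\rfloor.$$
Fix an integer $j_0\ge1/\delta$, independent of $K$, with $(C-1)/\varrho_{j_0}\le g$. Since $\sigma_{K+1}^2\ge2\eta(1-\delta)K$,
$$H\ge\frac{(1-\delta)K}{C-1}-O(\sqrt K).$$
In particular, $H>j_0$ for large $K$.

The model has coordinates $x_0,\dots,x_m$, where $m=\lceil cK/\delta\rceil$. An instance is indexed by $I\in\{1,\dots,m\}$ and has three phases.

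1. For $\ell=1,\dots,K$, and for $i=1,\dots,m$ within each $\ell$, present
$$\chi\big(1-g\,(x_0-\eta g(\ell-1))-(1-\delta)\,x_i/\sigma_\ell\big).$$
2. Present $\chi\big(1-g\,(x_0-\eta gK)\big)$ once.
3. For $j=H,H-1,\dots,j_0$, present $\chi\big(1+(C-1)(D-x_I)/\varrho_j\big)$.

Every loss is convex and $L$-smooth, and no update decreases a coordinate. The first two phases do not depend on $I$.

**The clairvoyant.** It updates once in each round $(\ell,I)$. By induction, just before that update we have $x_0=\eta g(\ell-1)$ and $x_I=\sigma_\ell-\sigma_1$, and all other coordinates are zero. Indeed, the argument of $\chi$ then lies in $[\delta,1]$, where $\chi'=1$, so the update produces the next values.

In every round of phase 1 the argument of $\chi$ is at most $1$. In phases 2 and 3 it equals $1$. Thus $K$ updates keep every loss at most $1$.

**A causal policy.** Draw $I$ uniformly, and let $N'$ count the policy's updates in phases 1 and 2. The ceiling in phase 2 forces $x_0\ge\eta gK-(C-1)/g$. Each update raises $x_0$ by at most $\eta g$, so $N'\ge K-O(1)$.

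If $\mathbb EN'>cK$, we are done. Otherwise, note that the first two phases are independent of $I$, and that each update changes at most one of $x_1,\dots,x_m$. So with probability at least $1-cK/m\ge1-\delta$, the policy enters phase 3 with $x_I=0$.

On this event, consider $\Psi=\min\{(D-x_I)_+,\varrho_H\}^2$. It starts at $2\kappa H$. The ceiling forces $D-x_I\le\varrho_j$ at the end of round $j$, so $\Psi$ ends at most $2\kappa j_0$.

During round $j$ we have $\sqrt\Psi\le\varrho_{j+1}$, and an update raises $x_I$ by at most $\kappa/\varrho_j$. Each update therefore lowers $\Psi$ by at most $2\kappa\varrho_{j+1}/\varrho_j\le2\kappa(1+\delta)$. Hence phase 3 needs at least $(H-j_0)/(1+\delta)$ updates.

Averaged over $I$, the expected number of updates is at least
$$K\Big(1+\frac{(1-\delta)^2}{(1+\delta)(C-1)}\Big)-O(\sqrt K).$$
Choose $\delta$ small enough that the bracket exceeds $c$. The total then exceeds $cK$ for all large $K$. ∎
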